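# Optimal error rates for K-means clustering with local $d_\chi$-privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Tjuawinata and Lam gave a one-round K-means protocol with bounded reports that is locally $d_\chi$-private for the Euclidean metric. Their theorem does not compare the cost of the output with the optimum. We give a polynomial-time protocol with the same three features whose approximation ratio is within a factor $1+\alpha$ of that of any non-private algorithm. For $n$ users in $\mathbb R^d$, its additive error does not depend on the diameter of the data, and in high dimension it is $O(Kd^{3/2}\sqrt n/\epsilon^2)$ when $n\ge d$. We prove a lower bound that matches this for $n\gtrsim K^2d$, for every one-round protocol and every ratio. We also show that, for fixed $K$ and large $n$, the optimal error with interaction is $\tilde\Theta(d\sqrt n/\epsilon^2)$. A single round therefore costs a factor $\sqrt d$, up to logarithms.**

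***Index Terms*—Differential privacy, K-means clustering, $d_\chi$-privacy, lower bounds.**

## I. Introduction

K-means clustering is often applied to records that their owners do not wish to reveal. In the local model, every user randomizes a record before a server sees it. Local $d_\chi$-privacy [2] requires two records to be hard to distinguish to the extent that they are close. Unlike local differential privacy (LDP), it leaves room for errors that do not grow with the size of the domain.

Yang, Tjuawinata and Lam [1] studied K-means in this model. Their users apply a bounded perturbation mechanism (BPM), and their server clusters the perturbed points. Their main theorem [1, Theorems 8 and 9] is that this protocol is $\epsilon d_E$-private, where $d_E$ is the Euclidean metric. Their centroid bound [1, Lemma 14] concerns a fixed partition, so it describes the output only if the noise leaves the clusters unchanged. For a fixed truncation radius, the bias of BPM [1, Lemma 10] makes the expected cost linear in $n$ even when $K=1$ and all records equal $0$.

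The LDP protocols with error of order $\sqrt n$ [3]–[5] do not fill this gap. They encode the cell that contains a record, so the law of a report jumps at cell boundaries, which $\epsilon d_E$-privacy forbids. Their errors also scale with the squared radius of the domain.

Our contributions are the following, with $t=\ln(3nd)$.

- We give a one-round $\epsilon d_E$-private protocol on all of $\mathbb R^d$ (Theorems 6 and 12). Given a non-private $\kappa$-approximation, it finds centers of cost at most
$$(1+\alpha)\kappa\,\mathrm{OPT}+O\!\left(\frac{Kd^{3/2}\sqrt n+Kd^2+K^{O_\alpha(1)}d\sqrt n\,t^4}{\epsilon^2}\right).$$
At a larger constant ratio, $K^{O_\alpha(1)}$ becomes $K^{1+\delta}\sqrt{\min\{K,d\}}$. On the domain $[0,1]^d$ of [1], the reports are bounded.
- For $2\le K\le2^d$ and $n\gtrsim K^2d$, every one-round protocol has additive error $\Omega(Kd^{3/2}\sqrt n/\epsilon^2)$ (Theorem 16). In high dimension, our error is thus optimal in all four parameters up to a constant factor.
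- For fixed $K\ge2$ and $n\gtrsim K^2d^2$, the optimal error of interactive protocols is $\tilde\Theta(d\sqrt n/\epsilon^2)$ (Theorems 14 and 16).

Section II fixes the model. Section III constructs and analyzes the protocols, and Section IV proves the lower bounds. Section V discusses earlier work, and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

User $i\in\{1,\dots,n\}$ holds $v_i\in\mathbb R^d$, and $V$ is the matrix with these rows. An untrusted server must output $K\le n$ centers. Public randomness is allowed, both in our protocols and in our lower bounds. In a *one-round* protocol, each user sends one message that depends only on the user's record, private coins and the public randomness. In an *interactive* protocol, messages may also depend on earlier messages.

Norms are Euclidean norms or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\lesssim$ hides an absolute constant, and $C_1,C_2,\dots$ are sufficiently large absolute constants. Running times count real arithmetic operations.

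**TABLE I. Notations**

| Notation | Description |
|---|---|
| $\eta,\ m$ | accuracy parameter, projection dimension |
| $y_i=\Pi v_i$ | randomly projected record |
| $P,\ q$ | projector chosen by the server, its rank |
| $s_\ell,\ \tau_\ell$ | grid spacing and weight threshold at level $\ell$ |
| $\varphi_a$ | hat function at node $a$ |
| $w_{ip}$ | share of user $i$ in piece $p$ |

### B. K-means Clustering

Let $\mathrm{cost}(\mathcal C)=\sum_i\mathrm{dist}(v_i,\mathcal C)^2$, and let OPT be its minimum over sets of at most $K$ centers.

**Definition 1.** *A protocol has ratio $\varrho$ and additive error $A$ if, on every data set, its output satisfies $\mathrm{cost}(\hat{\mathcal C})\le\varrho\,\mathrm{OPT}+A$ with probability at least $9/10$.*

We fix a polynomial-time non-private algorithm $\mathcal A$ for weighted K-means with constant ratio $\kappa$. Replacing each row of $V$ by its optimal center gives a matrix of rank at most $K$. Hence, with eigenvalues in decreasing order,
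$$\sum_{j>K}\lambda_j(V^\top V)\le\mathrm{OPT}.\tag{1}$$

### C. $d_\chi$-privacy

**Definition 2** ([2])**.** *A protocol is $\epsilon d_E$-private if, for every value of the public randomness, replacing one record $v_i$ by $v_i'$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon\|v_i-v_i'\|}$.*

Budgets add under adaptive composition, and post-processing preserves privacy. Let $\mathrm{Lap}_k(\epsilon)$ have density proportional to $e^{-\epsilon\|z\|}$ on $\mathbb R^k$. Adding it to a 1-Lipschitz function of a record is $\epsilon d_E$-private.

Its characteristic function is $(1+\|\xi\|^2/\epsilon^2)^{-(k+1)/2}$. It is therefore the Gaussian mixture $N(0,GI)$ with $G\sim\chi^2_{k+1}/\epsilon^2$. For a fixed unit vector $u$ and $x\ge1$, such a noise vector $z$ satisfies, with probability at least $1-3e^{-x}$,
$$G\lesssim(k+x)/\epsilon^2,\qquad|\langle z,u\rangle|\lesssim x\sqrt k/\epsilon.\tag{2}$$

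## III. K-means Clustering with $\epsilon d_E$-privacy

### A. General Construction

The server divides the users fractionally into *pieces*. Each piece is heavy enough that its weight can be estimated with small *relative* error. The server estimates the means of the pieces inside a low-dimensional subspace and clusters these means. Fix $\eta\in(0,1/4]$ and an integer $1\le m\le d$.

**Algorithm 1: One-round K-means**

1. Each user sends the report $(x_i,x_i',\tilde y_i,B_i)$ of Definition 3.
2. The server computes the projector $P$ onto the top $q=\min\{d,K+\lceil K/\eta\rceil\}$ eigenvectors of $\sum_ix_ix_i^\top$.
3. It obtains pieces $p$ and estimated shares $\hat w_{ip}$ from Algorithm 2, and sets
$$\hat N_p=\sum_i\hat w_{ip},\qquad\hat\mu_p=\hat N_p^{-1}\sum_i\hat w_{ip}Px_i'.$$
4. It runs $\mathcal A$, inside the range of $P$, on the points $\hat\mu_p$ with weights $\hat N_p$.

### B. Multiscale perturbation mechanism

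Put
$$R=C_1t\sqrt d/\epsilon,\qquad L=\lceil\log_4n\rceil,\qquad s_\ell=2^{-\ell}R\quad(\ell\in\mathbb Z).$$
A *node* is a point $a\in s_\ell\mathbb Z^m$ together with its level $\ell(a)=\ell\in\{0,\dots,L\}$. Its hat function is $\varphi_a(y)=\prod_{k=1}^m(1-|y_k-a_k|/s_\ell)_+$. Multilinear interpolation on a grid reproduces constants and all coarser hat functions, so
$$\sum_{\ell(b)=\ell}\varphi_b=1,\qquad\varphi_a=\sum_{\ell(b)=\ell}\varphi_a(b)\varphi_b\quad(\ell\ge\ell(a)).\tag{3}$$

Call $b$ a *child* of $a$ if $\ell(b)=\ell(a)+1$ and $\varphi_a(b)>0$. A node has at most $3^m$ children. Every descendant $b$ of $a$ satisfies $\|a-b\|_\infty<s_{\ell(a)}$, so a node has at most $2^m$ ancestors on each level.

The public randomness has two parts. The first is $\Pi$, which is $\sqrt{d/m}$ times a uniformly random $m\times d$ matrix with orthonormal rows. The second consists of independent uniform $\omega_{i\ell}\in[0,2\pi]^m$ and $\vartheta_{i\ell}\in[0,2\pi]$. Let $y_i=\Pi v_i$, and for a node $a$ of level $\ell$ let $\chi_i(a)=\cos(\langle\omega_{i\ell},a\rangle/s_\ell+\vartheta_{i\ell})$.

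**Definition 3.** *With independent noises, user $i$ reports*
$$x_i=v_i+\mathrm{Lap}_d(\epsilon/4),\quad x_i'=v_i+\mathrm{Lap}_d(\epsilon/4),\quad\tilde y_i=y_i+\sqrt{d/m}\,\mathrm{Lap}_m(\epsilon/4),$$
*and one bit $B_i\in\{\pm1\}$ with mean $h_i(y_i)$, where*
$$h_i(y)=\frac14\sum_{\ell=0}^L2^{-\ell}\sum_{\ell(a)=\ell}\chi_i(a)\varphi_a(y).$$

By (3), $|h_i|\le1/2$. This single bit carries information about every scale.

**Lemma 4.** *Let $\hat\varphi_{ia}=2^{\ell(a)+3}B_i\chi_i(a)$. Then $|\hat\varphi_{ia}|\le2^{\ell(a)+3}$ and $\mathbb E[\hat\varphi_{ia}\mid\Pi]=\varphi_a(y_i)$.*

*Proof.* The expectation $\mathbb E\chi_i(a)\chi_i(b)$ is $1/2$ if $a$ and $b$ are the same node, and $0$ otherwise. □

*1) Decoding the reports:* Set
$$M=7\cdot6^m,\quad\Lambda=C_2mt,\quad\tau=\frac{M\Lambda\sqrt{mq(n+q)}}\eta,\quad\tau_\ell=4^\ell\tau,\quad J=\lceil\log_4\tau\rceil.$$
The quantity $F=\tau_\ell s_\ell^2=\tau R^2$ is the same on all levels, and
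$$M^2\Lambda mqn\le\eta^2\tau^2,\qquad\Lambda q\le\tau.\tag{4}$$

**Algorithm 2: Construction of the pieces**

1. For $\ell=0,-1,\dots,-J$ in turn, consider the half-open cells of $s_\ell\mathbb Z^m$. If a cell contains $\tilde y_i$ for at least $\tau_\ell$ ungrouped users, these users form a *group* $g$ of level $\ell$. Let $Q_g$ be the concentric closed cube of side $3s_\ell$. Since $\tau_{-J}\le1$, every user is grouped.
2. For each group $g$ of level $0$, process the nodes in $Q_g$ from coarse to fine. *Mark* a node $a$ of level $\ell<L$ if $\hat W_a:=\sum_{i\in g}\hat\varphi_{ia}\ge2\tau_\ell$, and either $\ell=0$ or $a$ has a marked parent. Marked nodes and their ancestors are *active*. A *leaf* is an active node without active children. Every leaf is marked.
3. A group of negative level, or one without active nodes, is *unsplit*. It forms one piece $p$, with $w_{ip}=\hat w_{ip}=1$ for $i\in g$. Its *anchor* $a_p$ is the center of $Q_g$.
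4. Every other group is *split*, and has one piece for each leaf, anchored at that leaf. For active $a$, define
$$\psi_a=\varphi_a-\sum_{b\text{ active child of }a}\varphi_a(b)\varphi_b,\qquad\psi_*=1-\sum_{b\text{ active},\ \ell(b)=0}\varphi_b.$$
Assign $\psi_a$ to a leaf reached from $a$ through active children, and assign $\psi_*$ to any leaf. Write the sum of the functions assigned to $a_p$ as $\Psi_p=\gamma_0+\sum_{b\text{ active}}\gamma_b\varphi_b$. For $i\in g$, set
$$w_{ip}=\Psi_p(y_i),\qquad\hat w_{ip}=\gamma_0+\sum_b\gamma_b\hat\varphi_{ib}.$$

Both shares are zero for users outside the group. The true shares $w_{ip}$ are used only in the analysis.

**Lemma 5.** *In a split group, the functions $\psi_a,\psi_*$ are nonnegative and sum to $1$. For each piece, $\gamma_0\in\{0,1\}$ and $\sum_b|\gamma_b|2^{\ell(b)}\le M2^{\ell(a_p)}$.*

*Proof.* By (3),
$$\psi_a=\sum_{b\text{ inactive child of }a}\varphi_a(b)\varphi_b,\qquad\psi_*=\sum_{b\text{ inactive},\ \ell(b)=0}\varphi_b,\tag{5}$$
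which gives nonnegativity. If $b$ is active and $\ell(b)\ge1$, all its parents are active, and their values at $b$ sum to $1$. Thus $\varphi_b$ cancels in $\sum_a\psi_a$, which leaves $1-\psi_*$.

At most $2^m$ nodes per level are assigned to a leaf of level $\ell$, and $Q_g$ has $4^m$ nodes of level $0$. The weighted sum of coefficients is therefore at most $4^m+\sum_{j=0}^\ell2^m(2^j+3^m2^{j+1})\le M2^\ell$. □

*2) Complexity analysis:* A user evaluates at most $2^m$ hat functions per level. The server tests only nodes of level $0$ and children of marked nodes. It stops with an arbitrary output if a group has more than $n$ marked nodes on one level, or if some $\hat N_p\le0$. Neither happens on the good events below, by (10) and Lemma 11. The total time is polynomial in $n$, $d$ and $2^m$, and we will take $m=O(\log 2K)$.

### C. Privacy and Utility Analysis

*1) Privacy Analysis:*

**Theorem 6.** *Algorithm 1 is $\epsilon d_E$-private on $\mathbb R^d$.*

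*Proof.* Since $\|\Pi\|=\sqrt{d/m}$, each of the three vectors uses budget $\epsilon/4$. The level-$\ell$ inner sum in $h_i$ interpolates values in $[-1,1]$, so it is $2\sqrt m/s_\ell$-Lipschitz. Hence $v\mapsto h_i(\Pi v)$ is $(L+1)\sqrt d/(2R)$-Lipschitz. Because $|h_i|\le1/2$, the logarithms of the probabilities $(1\pm h_i)/2$ have Lipschitz constant at most $(L+1)\sqrt d/R\le\epsilon/4$. □

*2) Utility Analysis:* We first show that little is lost by working in the range of $P$.

**Lemma 7.** *With probability at least $0.99$,*
$$\|V(I-P)\|^2\le3\eta\,\mathrm{OPT}/K+O\big((d+t)(\sqrt{nd}+d)/\epsilon^2\big).$$

*Proof.* Assume $q<d$, since otherwise $P=I$. Let $Z$ have rows $x_i-v_i$, and condition on their mixing variables $G_i$. By (2), with probability $0.999$ they are all at most some $\sigma^2\lesssim(d+t)/\epsilon^2$.

For a fixed unit $u$, the vector $Zu$ has independent $N(0,G_i)$ coordinates. By the weighted chi-square bound [15, Lemma 1], $|\|Zu\|^2-\sum_iG_i|\le2\sigma^2(\sqrt{nx}+x)$ with probability at least $1-2e^{-x}$. Let $H$ project onto the column space of $V$, which has dimension at most $d$. For a unit $w$ in that space, $w^\top Zu$ is a centered Gaussian with variance at most $\sigma^2$. Union bounds over $1/4$-nets of size at most $9^d$ give, with probability $0.995$,
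$$E:=\Big\|Z^\top Z-\sum_iG_iI\Big\|+2\|HZ\|^2\lesssim\sigma^2(\sqrt{nd}+d).$$

Put $\Sigma=\sum_ix_ix_i^\top-\sum_iG_iI$. From $2|\langle Vu,Zu\rangle|\le\frac12\|Vu\|^2+2\|HZu\|^2$ we get
$$\tfrac12V^\top V-EI\preceq\Sigma\preceq\tfrac32V^\top V+EI.$$
A unit $u\in\ker P$ has $u^\top\Sigma u\le\lambda_{q+1}(\Sigma)$, and hence $\|Vu\|^2\le3\lambda_{q+1}(V^\top V)+4E$. By (1), $\lambda_{q+1}(V^\top V)\le\eta\,\mathrm{OPT}/K$. □

Fix optimal centers $\mathcal C^*$, and let $c(i)$ be the one nearest to $v_i$. Write
$$r_i=\|v_i-c(i)\|,\qquad r_i'=\|y_i-\Pi c(i)\|,\qquad\rho_i^2=r_i^2+r_i'^2.$$
For $a\in\mathbb R^m$, let $c[a]\in\mathcal C^*$ minimize $\|a-\Pi c\|$. Let $D=1$ if $m=d$, and $D=2(100K^2)^{1/m}$ otherwise.

**Lemma 8.** *With probability at least $0.97$, the following hold.*

1) *We have $\sum_ir_i'^2\le100\,\mathrm{OPT}$, and for all $i$ and $a$,*
$$\|v_i-c[a]\|^2\lesssim D^2(\rho_i^2+\|y_i-a\|^2).\tag{6}$$
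2) *If $m=\min\{d,\lceil C_3\eta^{-2}\ln(10K/\eta)\rceil\}$, then $D\le4$, and for all points $a_p$ and shares $w_{ip}\ge0$ with $\sum_pw_{ip}=1$,*
$$\sum_{i,p}w_{ip}\|v_i-c[a_p]\|^2\le(1+O(\eta))\mathrm{OPT}+O(\eta^{-1})\sum_{i,p}w_{ip}\|y_i-a_p\|^2.$$

*Proof.* For a unit $u$, the variable $\xi=\|\Pi u\|^2$ has $\mathbb E\xi=1$ and $\mathbb E\xi^2\le3$. If $m=d$, then $\xi=1$. Otherwise, [14, Lemma 2.2] bounds both $\Pr[\xi\le b]$ for $b<1$ and $\Pr[\xi\ge b]$ for $b>1$ by $(be^{1-b})^{m/2}$.

1) Markov's inequality gives the first claim with probability $0.99$. Taking $b=D^{-2}$ shows that, with probability $0.99$, no distance between optimal centers shrinks by a factor larger than $D$. Then
$$\|v_i-c[a]\|\le r_i+D\|\Pi c(i)-\Pi c[a]\|\le r_i+2D\|\Pi c(i)-a\|\le r_i+2D(r_i'+\|y_i-a\|).$$

2) Call $i$ *bad* if $\Pi$ distorts the distance from $v_i$ to some optimal center by a factor larger than $1+\eta$. This has probability at most $\eta^2$. By Cauchy–Schwarz, $\mathbb E\sum_{i\text{ bad}}\rho_i^2\le2\eta\,\mathrm{OPT}$, so this sum is at most $200\eta\,\mathrm{OPT}$ with probability $0.99$. For bad users, apply (6). For the others,
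$$\|v_i-c[a]\|\le(1+\eta)\|y_i-\Pi c[a]\|\le(1+\eta)(r_i'+2\|y_i-a\|)\le(1+\eta)^2r_i+3\|y_i-a\|.$$
Square this using $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$, and sum. □

Let $\zeta_i=P(x_i'-v_i)$. For a group $g$ of level $0$, let $c_g=c[\text{center of }Q_g]$ and
$$W_a=\sum_{i\in g}\varphi_a(y_i),\qquad u_i=P(v_i-c_g),\qquad H_g=\sum_{i\in g}\|u_i\|^2+nqR^2.$$

**Lemma 9.** *With probability at least $0.98$, all coordinates of the noise vectors in Definition 3 are at most $R$ in absolute value, and every group satisfies*
$$\Big\|\sum_{i\in g}\zeta_i\Big\|^2\le\Lambda|g|qR^2.\tag{7}$$
*On the same event, for every group $g$ of level $0$ and every node $a\in Q_g$,*
$$|\hat W_a-W_a|\le2^{\ell(a)}\sqrt{\Lambda n},\tag{8}$$
$$\Big\|\sum_{i\in g}\big(\hat\varphi_{ia}(u_i+\zeta_i)-\varphi_a(y_i)u_i\big)\Big\|\le2^{\ell(a)}\sqrt{\Lambda H_g}.\tag{9}$$

*Proof.* Express $\zeta_i$ and $u_i$ in an orthonormal basis of the range of $P$, which is independent of the $x_i'$. By (2), with probability $0.99$, the coordinates of all noise vectors and of all $\zeta_i$ are at most $R$ in absolute value.

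Condition on $\Pi$, on $P$, on the $\tilde y_i$, and on this bound for the $\zeta_i$. The groups are now fixed. The $\zeta_i$ are independent, symmetric, and independent of the $\hat\varphi_{ia}$. By Lemma 4, each coordinate in (7)–(9) is the deviation of a sum of independent terms from its mean. The terms are bounded by $R$, by $2^{\ell(a)+3}$ and by $2^{\ell(a)+3}(|u_{ik}|+R)$, respectively.

By Hoeffding's inequality, the squared deviations are at most $\Lambda|g|R^2$, $4^{\ell(a)}\Lambda n$ and $4^{\ell(a)}\Lambda(\sum_iu_{ik}^2+nR^2)$, each with failure probability at most $2e^{-\Lambda/256}$. There are at most $n$ groups, with at most $(L+1)(3\cdot2^L+1)^m$ nodes each. Take a union bound over these $e^{O(mt)}$ inequalities and sum over coordinates. □

Assume from now on the events of Lemmas 8 and 9. In particular, $y_i\in Q_g$ for $i\in g$. Define
$$A_0=(C_4/\eta)^{m+2}K\sqrt{q(n+q)}\;d\,t^4/\epsilon^2.$$

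**Lemma 10.** *If $\mathcal P$ is the set of pieces, then*
$$\sum_{i,p}w_{ip}\|y_i-a_p\|^2+F|\mathcal P|\lesssim\eta^2\mathrm{OPT}+A_0.$$

*Proof.* We first show that, in a group of level $0$,
$$W_b\ge\tau_{\ell(b)}\ \text{ if $b$ is marked},\qquad W_b<3\cdot2^m\tau_{\ell(b)}\ \text{ otherwise}.\tag{10}$$
By (4) and (8), $|\hat W_b-W_b|\le\tau_{\ell(b)}$, which gives the first claim.

Suppose that $W_b\ge3\cdot2^m\tau_\ell$, where $\ell=\ell(b)$. Then $b\in Q_g$, and $\ell<L$ because $W_b\le n$. For $0\le j\le\ell$, let $a_j\in Q_g$ be a node of level $j$ nearest to $b$. Then $\varphi_{a_j}(b)\ge2^{-m}$, so (3) gives $W_{a_j}\ge3\tau_j$ and hence $\hat W_{a_j}\ge2\tau_j$. Also $\|a_j-a_{j+1}\|_\infty\le3s_j/4$, so $a_j$ is a parent of $a_{j+1}$. By induction, $a_\ell=b$ is marked. This proves (10).

A *fragment* is an unsplit group, or one of the functions $\psi_a,\psi_*$ of a split group, viewed as a weighting of its users. Its level is the level of the group, $\ell(a)$, or $0$, respectively. A fragment of level $\ell$ has two properties.

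- Its weight is at most $12\cdot8^m\tau_\ell$. For $\ell\ge0$, this follows from (3), (5) and (10). For $\ell<0$, each of the $2^m$ subcells had fewer than $\tau_{\ell+1}$ users left.
- Its points $y_i$ and the anchor of its piece lie in a cube of side $3s_\ell$. This cube is centered at $a$ for $\psi_a$, and is $Q_g$ otherwise.

Let $\Gamma$ be the sum over fragments of $9ms_\ell^2$ times the weight. The second property gives $\sum w_{ip}\|y_i-a_p\|^2\le\Gamma$. Every piece contains a fragment of weight at least $\tau_\ell$, namely the unsplit group or the leaf function $\psi_{a_p}=\varphi_{a_p}$. Hence also $F|\mathcal P|\le\Gamma$.

Call a fragment *far* if its cube has distance at least $3\sqrt m\,s_\ell/\eta$ from $\Pi\mathcal C^*$. Far fragments contribute at most $\eta^2\sum_ir_i'^2\le100\eta^2\mathrm{OPT}$ to $\Gamma$.

The cube of any other fragment is centered within $4\sqrt m\,s_\ell/\eta$ of a point of $\Pi\mathcal C^*$. A ball of radius $x$ in $\mathbb R^m$ has volume at most $(x\sqrt{2\pi e/m})^m$. So at most $(21/\eta)^m$ points of any translate of $s_\ell\mathbb Z^m$ lie this close to a given point. A node belongs to at most $4^m$ cubes $Q_g$ of level $0$, and a cell gives at most one group. Each level therefore has at most $2K(84/\eta)^m$ such fragments, and each contributes at most $108m8^mF$. Summing over the $J+L+1\lesssim m+t+\ln(1/\eta)$ levels gives at most $A_0$. □

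Let $N_p=\sum_iw_{ip}$ and $\mu_p=N_p^{-1}\sum_iw_{ip}Pv_i$.

**Lemma 11.** *Every piece has $|\hat N_p-N_p|\le\eta N_p$, and*
$$\mathrm{Err}:=\sum_pN_p\|\hat\mu_p-\mu_p\|^2\lesssim D^2(\eta^2\mathrm{OPT}+A_0).$$

*Proof.* An unsplit group has exact weight. By (7) and (4), it contributes at most $\Lambda qR^2\le F$.

Let $p$ be a piece of a split group $g$, with a leaf of level $\ell$. By (10), $N_p\ge4^\ell\tau$. In particular, $g$ has at most $n/\tau$ pieces. Lemma 5, (8) and (4) give
$$(\hat N_p-N_p)^2\le M^24^\ell\Lambda n\le\eta^2\tau N_p/m\le\eta^2N_p^2.\tag{11}$$

Put $\bar u=N_p^{-1}\sum_iw_{ip}u_i$ and $e_p=\sum_i\big(\hat w_{ip}(u_i+\zeta_i)-w_{ip}u_i\big)$. Then
$$\hat\mu_p-\mu_p=\big(e_p-(\hat N_p-N_p)\bar u\big)/\hat N_p.$$
Lemma 5, (7) and (9) give $\|e_p\|\le2M2^\ell\sqrt{\Lambda H_g}$. By (6), $\|u_i\|^2\lesssim D^2(\rho_i^2+mR^2)$. Using (4),
$$\frac{\|e_p\|^2}{N_p}\lesssim\frac{\eta^2\tau H_g}{mqn}\lesssim\eta^2D^2\Big(\frac\tau n\sum_{i\in g}\rho_i^2+F\Big).$$
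Jensen's inequality and the last two bounds in (11) give
$$\frac{(\hat N_p-N_p)^2\|\bar u\|^2}{N_p}\lesssim\eta^2D^2\Big(\sum_iw_{ip}\rho_i^2+F\Big).$$
Summing over all pieces yields $\mathrm{Err}\lesssim D^2(\eta^2\sum_i\rho_i^2+F|\mathcal P|)$. Lemmas 8 and 10 finish the proof. □

**Theorem 12.** *Fix $\alpha,\delta\in(0,1)$. With suitable $\eta$ and $m$, Algorithm 1 runs in polynomial time and achieves either of the following on $\mathbb R^d$.*

*(a) Ratio $(1+\alpha)\kappa$ and additive error*
$$O\big(Kd^{3/2}\sqrt n+Kd^2+K^{O_\alpha(1)}d\sqrt n\,t^4\big)/\epsilon^2.$$

*(b) Ratio $O_\delta(\kappa)$ and additive error*
$$O\big(Kd^{3/2}\sqrt n+Kd^2+K^{1+\delta}\sqrt{\min\{K,d\}}\;d\sqrt n\,t^4\big)/\epsilon^2.$$

*The hidden constants depend only on $\alpha,\delta,\kappa$. For data in $[0,1]^d$, the same holds with reports in a fixed bounded set.*

*Proof.* The events of Lemmas 7–9 hold together with probability at least $0.94$. Define
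$$\Delta=\sum_{i,p}w_{ip}\|v_i-\mu_p\|^2,\qquad\nu(\mathcal C)=\sum_pN_p\,\mathrm{dist}(\mu_p,\mathcal C)^2,\qquad U=\sum_{i,p}w_{ip}\|v_i-c[a_p]\|^2.$$
The vector $\sum_iw_{ip}(v_i-\mu_p)$ lies in $\ker P$. So every $\mathcal C$ in the range of $P$ satisfies
$$\mathrm{cost}(\mathcal C)\le\sum_p\min_{c\in\mathcal C}\sum_iw_{ip}\|v_i-c\|^2=\Delta+\nu(\mathcal C).\tag{12}$$

Merge the pieces that have the same $c[a_p]$. This gives at most $K$ share vectors $w\in[0,1]^n$, with centroids $\bar v=V^\top w/\|w\|_1$. Their total cost about these centroids is at most $U$. Replacing $\bar v$ by $P\bar v$ adds
$$\|(I-P)V^\top w\|^2/\|w\|_1\le\|V(I-P)\|^2.$$
The projected centroids $\mathcal C^\circ$ therefore satisfy $\Delta+\nu(\mathcal C^\circ)\le U+K\|V(I-P)\|^2$.

Let $\hat\nu$ be the cost on the weighted set given to $\mathcal A$. By Lemma 11, each of $\nu(\mathcal C)$ and $\hat\nu(\mathcal C)$ is at most $1+O(\eta)$ times the other, plus $O(\mathrm{Err}/\eta)$. Since $\hat\nu(\hat{\mathcal C})\le\kappa\hat\nu(\mathcal C^\circ)$, inequality (12) gives
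$$\mathrm{cost}(\hat{\mathcal C})\le(1+O(\eta))\kappa\big(U+K\|V(I-P)\|^2\big)+O\big(\kappa D^2(\eta\,\mathrm{OPT}+A_0/\eta)\big).\tag{13}$$

For (a), let $\eta$ be a small constant multiple of $\alpha$, and take $m$ as in Lemma 8(2). Lemmas 8 and 10 give $U\le(1+O(\eta))\mathrm{OPT}+O(A_0/\eta)$. Since $q\le2K/\eta$, we have $A_0=O(K^{O_\alpha(1)}d\sqrt n\,t^4/\epsilon^2)$.

For (b), take $\eta=1/4$ and $m=\min\{d,1+\lceil\delta\ln K/\ln(4C_4)\rceil\}$. Then $D=O_\delta(1)$, $(C_4/\eta)^{m+2}\lesssim K^\delta$ and $q\le5\min\{K,d\}$. By (6) and Lemma 10, $U\lesssim D^2(\mathrm{OPT}+A_0)$.

In both cases, insert Lemma 7 into (13). Its additive contribution is $O(Kd^{3/2}\sqrt n+Kd^2)/\epsilon^2$ if $d\ge t$. Otherwise it is $O(Ktd\sqrt n)/\epsilon^2$, which the last term absorbs.

For data in $[0,1]^d$, users clip $x_i,x_i'$ to $[-R,1+R]^d$ and $\tilde y_i$ to $[-d-R,d+R]^m$. This preserves privacy, and it changes nothing on the event of Lemma 9. □

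*3) Utility with interaction:* The term $d^{3/2}\sqrt n$ in Theorem 12(a) comes only from Lemma 7. Further rounds give a better subspace.

**Lemma 13.** *Fix $\eta$ and a projector satisfying the bound of Lemma 7. With $O(Kt^2)$ further rounds and budget $\epsilon/2$, the server can add $O(Kt^2)$ vectors to its range so that, with probability at least $0.99$,*
$$\|V(I-P)\|^2\le\eta\,\mathrm{OPT}/K+O\big((Kt)^{O(1)}(d\sqrt n+d^2)/\epsilon^2\big).$$

*Proof.* The constants in $O(\cdot)$ may depend on $\eta$. Put
$$S=\lceil C_5Kt/\eta^2\rceil,\quad\beta=\frac1{200S\sqrt d},\quad T=\lceil\log_2(1/\beta)\rceil+1,\quad\epsilon'=\frac\epsilon{4ST}.$$
Run $S$ phases of $T$ rounds each. At the start of a phase, let $Y=V(I-P)$ and $\lambda=\|Y\|^2$, and draw a uniformly random unit vector $u$.

In each round, the server broadcasts $u$ and $P$. User $i$ returns
$$\langle(I-P)v_i,u\rangle+\mathrm{Lap}_1(\epsilon')\quad\text{and}\quad(I-P)v_i+\mathrm{Lap}_d(\epsilon').$$
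The server sums the products of these two answers and normalizes the sum to obtain the next $u$. After the phase, it adds all broadcast vectors to the range of $P$. The total budget is $\epsilon/2$.

Let $\xi\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$ be the noises of one round. The sum equals $Y^\top Yu+f$, where $f=Y^\top\xi+Z^\top(Yu+\xi)$. Let $u^*$ be a top unit eigenvector of $Y^\top Y$, and let $w$ be $u^*$ or a coordinate vector. Given the mixing variables, $\langle Yw,\xi\rangle$ is Gaussian. Given also $\xi$, so is $\langle Zw,Yu+\xi\rangle$. By (2) and Gaussian tail bounds, with probability $0.995$, in all rounds $\|\xi\|=O(t\sqrt n/\epsilon')$ and, for all these $w$,
$$|\langle f,w\rangle|=O\big(t\sqrt{d\lambda}/\epsilon'+t^2\sqrt{dn}/\epsilon'^2\big).$$
This is at most $\beta\lambda/8$ whenever $\lambda\ge E'$, for a threshold
$$(d\sqrt n+d^2)/\epsilon^2\le E'=O\big((Kt)^{O(1)}(d\sqrt n+d^2)/\epsilon^2\big).$$
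In that case also $\|f\|\le\lambda/8$. A random unit vector has $|\langle u,u^*\rangle|<\beta$ with probability at most $\beta\sqrt d$. So, with probability $0.995$, every phase starts with $|\langle u,u^*\rangle|\ge\beta$.

Let $\lambda^*=\eta\,\mathrm{OPT}/K+E'$, and consider a phase with $\lambda>\lambda^*$. While $\|Y^\top Yu\|<\lambda/4$, each round multiplies $|\langle u,u^*\rangle|$ by at least $(7/8)/(3/8)>2$. This cannot happen $T$ times. Some broadcast $u$ therefore has $\|Yu\|^2\ge\|Y^\top Yu\|^2/\lambda\ge\lambda/16$, and the phase lowers $\|Y\|_F^2$ by at least $\lambda/16$.

The singular values of $Y$ are at most those of $V$, so (1) gives $\|Y\|_F^2\le\mathrm{OPT}+K\lambda\le2K\lambda/\eta$. The phase thus multiplies $\|Y\|_F^2$ by at most $1-\eta/(32K)$. Initially, $\|Y\|_F^2\lesssim Kt\sqrt d\,\lambda^*/\eta$ by Lemma 7. If all $S$ phases start with $\lambda>\lambda^*$, they end with $\|Y\|^2\le\|Y\|_F^2\le\lambda^*$. Otherwise the conclusion holds because $\lambda$ never increases. □

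**Theorem 14.** *For fixed $\alpha\in(0,1)$, there is a polynomial-time $\epsilon d_E$-private protocol on $\mathbb R^d$ with $O(Kt^2)$ rounds, ratio $(1+\alpha)\kappa$ and additive error*
$$O\big(K^{O_\alpha(1)}t^{O(1)}(d\sqrt n+d^2)/\epsilon^2\big).$$

*Proof.* Run Algorithm 1 with budget $\epsilon/2$ and the parameters of Theorem 12(a). After step 2, enlarge $P$ by Lemma 13, and let $q=O(Kt^2)$ be the new rank. The new $P$ is computed without $x_i'$, $B_i$, $\omega_{i\ell}$ or $\vartheta_{i\ell}$. Lemmas 9–11 and (13) therefore hold unchanged. Insert Lemma 13 into (13). The failure probability is at most $0.07$. □

## IV. Lower Bounds

Fix an $\epsilon d_E$-private protocol and a value of its public randomness. Take as reference measure the law of the transcript $z$ when all records are $0$. Each message depends on the data only through its sender's record and the earlier messages. By the chain rule, the transcript has density $\prod_if_i(z,v_i)$, where $f_i(z,0)=1$. By privacy, we may choose versions for which $\ln f_i(z,\cdot)$ is $\epsilon$-Lipschitz. In a one-round protocol, $f_i(\cdot,v)$ is the density of user $i$'s message.

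The uniform law on a cube of side $r$ is an $r$-Lipschitz image of a standard Gaussian. The Gaussian log-Sobolev and concentration inequalities [16, Theorems 5.4 and 5.5] thus give, on such a cube,
$$\mathrm{Ent}(\Phi)\le\frac{r^2}2\,\mathbb E\frac{\|\nabla\Phi\|^2}\Phi,\qquad\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2\epsilon^2r^2/2}.\tag{14}$$
Here $\Phi$ is positive and Lipschitz, $\mathrm{Ent}(\Phi)=\mathbb E[\Phi\ln(\Phi/\mathbb E\Phi)]$, the function $h$ is $\epsilon$-Lipschitz, and $s\in\mathbb R$.

Let $k=K-1\ge1$ and $0<\beta\le1/2$. Draw $\theta_0,\dots,\theta_k$ independently and uniformly from $[0,r]^d$. Each user independently holds $\theta_0$ with probability $1-\beta$, and each other $\theta_j$ with probability $\beta/k$. Then $\mathrm{OPT}=0$. Write $\Theta=(\theta_1,\dots,\theta_k)$ and
$$\bar f_i(z,\Theta)=(1-\beta)f_i(z,\theta_0)+\frac\beta k\sum_{j=1}^kf_i(z,\theta_j).$$
Given $\theta_0$ and $\Theta$, the transcript has density $\prod_i\bar f_i$.

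**Lemma 15.** *The bound $I(\Theta;z\mid\theta_0)\le42n\beta^2\epsilon^2r^2/k$ holds*

1) *for one-round protocols, if $r\le1/\epsilon$;*
2) *for interactive protocols, if $r\le1/(\epsilon\sqrt d)$.*

*Proof.* 1) The messages are independent given $\theta_0$ and $\Theta$, so the information is at most the sum over users. Fix a user and a message. Let $f(\theta)$ be its density at record $\theta$, and put $b=\epsilon^2r^2\le1$. Apply (14) to $h=\ln f$ with $s=2$ and $s=\pm1$. For uniform $\theta$, this gives
$$\mathrm{Var}f\le(e^{2b}-1)(\mathbb Ef)^2\le7b(\mathbb Ef)^2,\qquad\mathbb Ef\cdot\mathbb E(1/f)\le e^b\le3.$$
We also have $\mathrm{Var}_\Theta\bar f_i=\beta^2\mathrm{Var}f/k$ and $\mathbb E_\Theta\bar f_i\ge f(\theta_0)/2$. Bounding relative entropy by $\chi^2$-divergence, the information in this message is at most
$$\int\mathbb E_{\theta_0}\frac{\mathrm{Var}_\Theta\bar f_i}{\mathbb E_\Theta\bar f_i}\le\frac{2\beta^2}k\int\mathrm{Var}f\cdot\mathbb E(1/f)\le\frac{42\beta^2b}k\int\mathbb Ef=\frac{42\beta^2b}k.$$

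2) Fix $\theta_0$, and let $S_{ij}=\nabla_{\theta_j}\ln\bar f_i$, which exists almost everywhere. The cube has diameter at most $1/\epsilon$, so $\bar f_i\ge f_i(z,\theta_j)/e$. Hence $\|S_{ij}\|\le e\beta\epsilon/k$.

Scores of distinct users are orthogonal. To see this, give each user a separate parameter $\Theta^{(i)}$, and note that $\int\prod_i\bar f_i(z,\Theta^{(i)})=1$ identically. Take a mixed difference quotient in one coordinate of $\theta_j$ for two users $i\ne i'$. The integrand is bounded, because the factors are uniformly bounded and Lipschitz on the cube. Dominated convergence gives $\mathbb E[\langle S_{ij},S_{i'j}\rangle\mid\Theta]=0$ for almost every $\Theta$.

Apply (14) to $\Phi(\Theta)=\prod_i\bar f_i(z,\Theta)$ and integrate over $z$. The information is at most
$$\frac{r^2}2\sum_{j=1}^k\mathbb E\Big\|\sum_iS_{ij}\Big\|^2\le\frac{e^2n\beta^2\epsilon^2r^2}{2k}.\qquad\square$$

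**Theorem 16.** *Let $K\ge2$ and $n\ge C_6K$. Suppose that an $\epsilon d_E$-private protocol has some finite ratio and additive error $A$ on data in $[0,1/\epsilon]^d$. Then*
$$A\gtrsim K^{-2/d}\min\{n,\ Kd\sqrt n\}/\epsilon^2.$$
*If the protocol has one round, then*
$$A\gtrsim K^{-2/d}\min\{nd,\ Kd^{3/2}\sqrt n\}/\epsilon^2.$$

*Proof.* Take $r=1/(\epsilon\sqrt d)$ in the first case and $r=1/\epsilon$ in the second. Set
$$\beta=\min\Big\{\frac12,\ \frac{k\sqrt{d/n}}{12\epsilon r}\Big\},\qquad\rho=\frac{r\sqrt d\,K^{-1/d}}{300}.$$
The parameter $\Theta$ is independent of $\theta_0$ and of the public randomness. Lemma 15 therefore gives $I(\Theta;\hat{\mathcal C})\le42kd/144<\frac12kd\ln2$.

Let $\mathcal S$ be the event that at least $k/2$ of $\theta_1,\dots,\theta_k$ lie within $\rho$ of $\hat{\mathcal C}$. Any $K$ balls of radius $\rho$ cover a fraction at most $(\sqrt{2\pi e}/300)^d\le64^{-d}$ of the cube. If $\hat{\mathcal C}$ were independent of $\Theta$, the event $\mathcal S$ would have probability at most $2^k64^{-dk/2}\le2^{-2dk}$. The data-processing inequality now gives
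$$I(\Theta;\hat{\mathcal C})\ge(2dk\Pr[\mathcal S]-1)\ln2.$$
It follows that $\Pr[\mathcal S]<3/4$.

For large $C_6$ we have $n\beta\ge160k$. By Chebyshev's inequality, a given $\theta_j$ has fewer than $n\beta/(2k)$ holders with probability at most $1/40$. By Markov's inequality, with probability at least $9/10$ this happens for at most $k/4$ indices.

So, with probability greater than $1/4-1/10>1/10$, at least $k/4$ points $\theta_j$ are farther than $\rho$ from $\hat{\mathcal C}$ and have at least $n\beta/(2k)$ holders each. Since $\mathrm{OPT}=0$, Definition 1 forces $A\ge n\beta\rho^2/8$. Substituting $r$ gives both bounds. □

Comparing Theorems 12, 14 and 16 gives the following.

**Corollary 17.**

1) *Let $2\le K\le2^d$ and $n\ge C_6K^2d$. Among one-round protocols, the error in Theorem 12(b) is optimal up to a factor $O(K^\delta t^4)$. The optimal error is $\Theta(Kd^{3/2}\sqrt n/\epsilon^2)$ at ratio $O_\delta(\kappa)$ when $d\ge K^{1+2\delta}t^8$, and at ratio $(1+\alpha)\kappa$ when $d\ge K^{O_\alpha(1)}t^8$.*
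2) *Let $K\ge2$ be fixed and $n\ge C_6K^2d^2$. At ratio $(1+\alpha)\kappa$, and up to factors $t^{O(1)}$, the optimal error is $d^{3/2}\sqrt n/\epsilon^2$ in one round and $d\sqrt n/\epsilon^2$ with interaction.*

**Remark 1.** *Ratio exactly $1$ is impossible on an unbounded domain. Take $K=2$ and the two data sets $(-H,\pm1/(2\epsilon),H)$ on the line. In each, grouping the middle record with the farther endpoint adds $H/\epsilon$ to the cost. For any $A$ and large $H$, the two sets of solutions of cost at most $\mathrm{OPT}+A$ are therefore disjoint. Privacy would then require $9/10\le e/10$.*

## V. Related work

Chatzikokolakis *et al.* [2] introduced $d_\chi$-privacy, and Andrés *et al.* [6] used the planar Laplace mechanism for location data. The closest work to ours is [1], whose privacy definition and one-round setting we keep; unlike [1], we use public randomness. To our knowledge, no earlier local $d_\chi$-private K-means protocol has a proven additive error sublinear in $n$. Epasto *et al.* [7] obtained errors governed by a privacy radius instead of the diameter, but with a trusted curator and a distance-threshold definition. The idea of first localizing records through noisy copies appears there.

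Under LDP on the unit ball, Stemmer [8] obtained a constant ratio with error about $n^{1/2+a}$ and proved an $\Omega(\sqrt n)$ lower bound. Chang *et al.* [3] and Chaturvedi *et al.* [4] reached ratio $(1+\alpha)\kappa$ with error $\tilde O(K^{O_\alpha(1)}\sqrt{nd}/\epsilon)$ in one round. The latter also obtained nearly linear dependence on $K$ in four rounds. Dupré la Tour *et al.* [5] unified and refined these bounds. We follow the plan of [3], which combines a random projection, a hierarchy of heavy cells, and noisy sums. The Lipschitz one-bit encoding and the routing of light fragments to heavy leaves are what adapt this plan to metric privacy on an unbounded domain.

Several tools come from other areas. Projection to $O(\log K)$ dimensions is due to [9], and spectral reduction to $O(K/\eta)$ dimensions to [10]. Heavy cells with geometrically growing thresholds appear in [11], and one-bit frequency estimates from public random signs in [12]. The functions $\psi_a$ are a form of truncated hierarchical B-splines [13]. Lemma 13 adapts the noisy power method of Hardt and Price [17].

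Our lower bounds follow the information-theoretic approach of Duchi *et al.* [18]. Fisher information of interactive LDP transcripts was bounded in [19], and log-Sobolev inequalities were used to pass from Fisher information to mutual information in [20]. The extra factor $\sqrt d$ in one round comes from placing the heavy point $\theta_0$ at random, so that a log-Lipschitz likelihood concentrates on a cube of diameter $\sqrt d/\epsilon$.

## VI. Conclusion

We strengthened the privacy theorem of [1] to an approximation theorem, while keeping one round and bounded reports. The additive error is independent of the diameter, is optimal in the regimes of Corollary 17, and drops by a factor $\sqrt d$, up to logarithms and powers of $K$, under interaction.

Two questions remain open. We do not determine the best power of $K$ at ratio $(1+\alpha)\kappa$ in moderate dimension or with interaction. Also, the one-round hard instances of Theorem 16 fit in $[0,1]^d$ only when $\epsilon\ge1$, so smaller errors may be possible on that domain for smaller budgets.
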